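# The Number of Second-Order Cones Needed for Facility Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteration bounds of interior point methods for second-order cone programming (SOCP) depend on the number of cones and not on their dimensions. The model of the Euclidean facility location problem used by Kuo and Mittelmann has one cone for each of the $m$ existing facilities. We study how far this number can be reduced by an exact formulation of the objective on a cube, in fixed dimension $d\ge2$. Every formulation of size $S$ has at least $m/\log_2(2S)$ cones. For regular instances, which include uniformly random ones with probability tending to one, and for $S$ at least a fixed power of $m$, we construct formulations with $O(m/\log S+\log m)$ cones, linear inequalities included. For these instances the optimal number at polynomial size is therefore $\Theta(m/\log m)$, and $O(\log m)$ cones suffice at exponential size. If linear inequalities are not counted and the facilities are not collinear, the optimal number of cones of dimension at most $N\ge d+2$ is $\Theta(\lceil m/\log N\rceil)$. The constructions use real coefficients and have large constants.

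**Keywords:** second-order cone programming, facility location, extended formulations, lower bounds

## 1. Introduction and definitions

Tsuchiya [14] proved that the long-step path-following method with the Nesterov–Todd direction needs $O(k\log\varepsilon^{-1})$ iterations on a problem with $k$ cones. Each linear inequality counts as a cone, and the dimensions of the cones do not enter. Kuo and Mittelmann [7] study an infeasible variant of this method and convert several operations research models to SOCP. In their spring model, one rotated cone represents a whole sum of squares. Their facility location model, a sum of $m$ distances, uses $k=m$ cones. We ask whether a different exact formulation can use fewer.

For evenly spread facilities in fixed dimension, formulations of polynomial size can save a factor of order $\log m$, and no more (Theorems 2.1 and 4.2). If the size is unrestricted, $O(\log m)$ cones suffice for such instances. For arbitrary non-collinear facilities, a number of quadratic cones depending only on $d$ suffices, together with finitely many linear inequalities (Theorem 4.3).

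Earlier work on the minimal number of cones [6, 15] treats weighted geometric means and three-dimensional cones. Nie, Parrilo, and Sturmfels [10] showed that a sum of $m$ planar distances has algebraic degree $2^m$, and represented it by one semidefinite constraint of order $2^m$. Scheiderer [13] proved that compact convex semialgebraic sets with Nash-smooth, positively curved boundary are SOCP representable, without bounding the number of cones. The polyhedral formulations in [1] are approximate. We know of no earlier exact SOCP formulation of the location objective with $o(m)$ cones.

Our lower bound follows Fawzi and Safey El Din [2], who apply Bézout's theorem to the optimality conditions. See also [11] for the degree of a generic SOCP. The bound in [2] on the number of blocks decreases polynomially with the block size, whereas ours decreases logarithmically. The matching construction is the main contribution of this paper.

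The rest of this section contains the definitions. Section 2 proves the lower bound. Section 3 shows how to merge many distances locally and how to glue the local formulations. These tools are applied to the location problems of [7] in Section 4, and Section 5 concludes.

Throughout, $d\ge2$, $m\ge 2$, $P=[0,1]^d$, the facilities $a_1,\dots,a_m\in P$ are distinct, and the weights $w_i$ are positive. The objective is

$$f(x)=\sum_{i=1}^m w_ir_i(x),\qquad r_i(x)=\|x-a_i\|.$$

We consider products $K=K^1\times\cdots\times K^k$ in which each factor is $\mathbf R_+$ or a quadratic cone

$$K^q_n=\{z\in\mathbf R^n\mid z_1\ge\|z_{2:n}\|\},\qquad n\ge3.$$

The rotated cone $\{z\mid 2z_1z_2\ge\|z_{3:n}\|^2,\ z_1,z_2\ge0\}$ is an orthogonal image of $K^q_n$, so we do not distinguish the two.

**Definition 1.1.** A *formulation* of $f$ with $k$ cones and *size* $S$ consists of such a product $K\subset\mathbf R^S$ and a real affine space $L\subset\mathbf R^d\times\mathbf R\times\mathbf R^S$ with

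$$f(x)=\min\{t\mid (x,t,z)\in L,\ z\in K\}\quad\text{for all }x\in P.$$

Free auxiliary variables add nothing, since they can be projected out of $L$. Imposing $x\in P$ costs $2d$ further inequalities.

Let $e_i(x)=(x-a_i)/r_i(x)$, and let $e_i(a_i)$ be any unit vector. Then $g=\sum w_ie_i$ is a subgradient of $f$. The *gap* of $f$ is

$$\begin{aligned}D(x,y)&=f(x)-f(y)-g(y)^T(x-y)\\&=\sum_i w_i\big(r_i(x)-e_i(y)^T(x-a_i)\big)=\frac12\sum_i w_ir_i(x)\|e_i(x)-e_i(y)\|^2.\end{aligned}\tag{1.1}$$

We use two elementary estimates. The first is

$$\|e_i(x)-e_i(y)\|\le2\min\{1,\|x-y\|/r_i(x)\}.\tag{1.2}$$

For the second, the second derivative of $r_i$ along a line $\ell$ not containing $a_i$ is $\operatorname{dist}(a_i,\ell)^2/r_i^3$. Hence, for $x,y\in P$,

$$D(x,y)\ge\frac{\mu}{2d^{3/2}}\|x-y\|^2,\qquad \mu=\min_{\text{lines }\ell}\sum_iw_i\operatorname{dist}(a_i,\ell)^2.\tag{1.3}$$

**Definition 1.2.** A *$K$-factorization with bound $\nu$* of a function $F$ on $X\times Y$ is a pair of maps $z:X\to K$, $s:Y\to K$ such that

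$$F(x,y)=z(x)^Ts(y),\qquad\|z(x)\|^2\le\nu,\quad\|s(y)\|^2\le\nu.$$

The maps need not be continuous. We use the same term with $\mathbf R^n$ in place of $K$.

After rescaling, $\sup\|z\|\cdot\sup\|s\|\le\nu$ is enough for the bound $\nu$. A sum of functions is factorized by concatenation, and the bounds add. Padding with zeros increases the dimension or the number of cones.

By (1.1), the gap of a single facility is the inner product of $w_i(r_i(x),x-a_i)$ and $(1,-e_i(y))$. Therefore:

$$\text{where } r_i\le\rho,\text{ the gap of } w_ir_i \text{ has a } K^q_{d+1}\text{-factorization with bound } 2w_i\rho.\tag{1.4}$$

The next lemma is the easy half of the factorization theorem of [3, 16].

**Lemma 1.3.** *If $D$ has a $K$-factorization on $P\times P$, then $f$ has a formulation with the cone $K$.*

**Proof:** Let $L$ be the affine hull of the points $(x,f(x),z(x))$, $x\in P$. These points are feasible. For each $y\in P$, the affine identity

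$$t-f(y)-g(y)^T(x-y)=z^Ts(y)$$

holds at these points, and hence on $L$. If $(x,t,z)\in L$ with $x\in P$ and $z\in K$, the choice $y=x$ gives $t\ge f(x)$. □

## 2. Lower bound on the number of cones

We use the following facts on complex affine varieties [5].

- The degree of a product is the product of the degrees.
- Each irreducible component of a section of $V$ by an affine space has degree at most $\deg V$.
- The Zariski closure of a linear image of an irreducible $V$ has degree at most $\deg V$.
- A proper subvariety of degree $\delta$ lies in the zero set of a nonzero polynomial of degree at most $\delta$.

**Theorem 2.1.** *If the quadratic cones of a formulation of $f$ have dimensions $n_1,\dots,n_{k'}$, then*

$$\prod_{j=1}^{k'}2(n_j-1)\ge2^m.$$

*In particular, if all $n_j\le N$, then $k'\ge m/\log_2(2N)$, whatever the number of linear inequalities.*

**Proof:** Let $\mathcal F=\{(x,t,z)\in L\mid z\in K\}$. If a quadratic block $z^j$ stays in the boundary of its cone on $\mathcal F$, then by convexity it stays in one ray. That cone can be replaced by $\mathbf R_+$, which decreases the product. By averaging, we may thus assume that some point of $\mathcal F$ has all its quadratic blocks in the interior. Denote the product by $\Pi$.

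Let $U\subset P$ be an open ball without facilities, and let $y\in U$. Choose $z(y)$ with $(y,f(y),z(y))\in\mathcal F$. At this point the affine function $t-f(y)-g(y)^T(x-y)$ has a local, hence global, minimum $0$ on $\mathcal F$. The nonpolyhedral constraints satisfy Slater's condition, so the normal cone of $\mathcal F$ is the sum of the normal cones of the constraints [12, Corollary 23.8.1]. Consequently there is $s(y)\in K$ with

$$t-f(y)-g(y)^T(x-y)=z^Ts(y)\ \text{ on }L,\qquad z(y)^Ts(y)=0.\tag{2.1}$$

Put $Q=\operatorname{diag}(1,-1,\dots,-1)$. By complementarity, each pair $(z^j(y),s^j(y))$ lies in one of the complex varieties

$$\{z^j=0\},\qquad\{s^j=0\},\qquad\{(\alpha u,\beta Qu)\mid \alpha,\beta\in\mathbf C,\ u^TQu=0\},$$

where the third occurs only for quadratic cones. The first two have degree one. The third is the cone over the Segre product of a projective line and a quadric of dimension $n_j-2$, so it has degree $2(n_j-1)$.

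Along every holomorphic arc in any of these varieties we have $(s^j)^T\dot z^j=0$. For the third, differentiate $(z^j)^TQz^j=0$ and note that $s^j$ is a multiple of $Qz^j$ wherever $z^j\ne0$.

Let $L^*$ be the complex affine space of all $(\gamma_0,\gamma,s)$ such that $t-\gamma_0-\gamma^Tx=z^Ts$ on the complexification $L_{\mathbf C}$. For each choice of one variety $C_j$ per block, consider

$$\{(x,t,z,\gamma_0,\gamma,s)\in L_{\mathbf C}\times L^*\mid (z^j,s^j)\in C_j\text{ for all }j\}.$$

Altogether these sets have finitely many irreducible components, each of degree at most $\Pi$. By (2.1), their projections to $(x,t)$ cover the graph of $f$ over $U$. Every tangent vector at a smooth point of a component satisfies

$$\dot t-\gamma^T\dot x=s^T\dot z=0.$$

The projection is therefore nowhere a submersion, and its image is not Zariski dense. Each image thus lies in the zero set of a nonzero polynomial of degree at most $\Pi$. Since $f$ is analytic on $U$, one of these polynomials vanishes on the whole graph over $U$. Hence $f$ has degree at most $\Pi$ over the field $\mathbf C(x)$.

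This degree equals $2^m$, as in [10]. Indeed, the polynomials $r_i^2$ are squarefree and pairwise coprime. By Kummer theory, the Galois group of $\mathbf C(x)(r_1,\dots,r_m)$ consists of all $2^m$ sign changes. Since the weights are positive, only the identity fixes $f$. □

For three-dimensional cones the theorem gives $k'\ge m/2$. The planar formulation in [7] is thus optimal within a factor of two among formulations with such cones.

## 3. Existence of factorizations with few cones

We start with two kinds of functions that need only one cone.

**Lemma 3.1.**

1. *If $F$ has an $\mathbf R^n$-factorization with bound $c$, where $n\ge2$, then $c+F$ has a $K^q_{n+1}$-factorization with bound $2c$.*
2. *Let $\varphi,\psi:X\to\mathbf R_+$ and $u:X\to\mathbf R^n$ be bounded. Then $\varphi(x)\psi(y)\|u(x)-u(y)\|^2$ has a $K^q_{n+2}$-factorization with bound $4\sup\varphi\,\sup\psi\,\sup\|u\|^2$.*

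**Proof:** For the first part, prepend the coordinate $\sqrt c$ to both factors. For the second, we may scale the three suprema to one. The vectors

$$\varphi(x)\big(\|u(x)\|^2,\,1,\,\sqrt2u(x)\big),\qquad\psi(y)\big(1,\,\|u(y)\|^2,\,-\sqrt2u(y)\big)$$

lie in the rotated cone, have norm at most $2$, and have the required inner product. □

### 3.1. Merging a group of facilities

For a set $G$ of facilities, let $f_G=\sum_{i\in G}w_ir_i$, and let $D_G$ be its gap. We show that on a small ball away from these facilities, $d+2$ cones suffice for the whole group. The Kronecker sum in the proof is adapted from [10]. The splitting into fixed positive definite matrices is the device used for matrix-fractional problems in [9].

**Lemma 3.2.** *Let $|G|=n$, let $x_0$ be different from the facilities of $G$, and let $\sigma>0$. Suppose that*

$$E:=\sum_{i\in G}\frac{w_i\sigma^2}{r_i(x_0)}\le\frac{\omega}{100},\qquad\text{where }\ \omega=\min_{i\in G}w_ir_i(x_0).\tag{3.1}$$

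*Let $X$ contain $x_0$ and lie in the ball of radius $\sigma/d$ about $x_0$, and put*

$$\Delta_G=\sup_{x\in X}\max\{D_G(x,x_0),D_G(x_0,x)\}.$$

*Then $\Delta_G\le3E$, and $D_G$ has a factorization on $X\times X$ by $d+2$ quadratic cones of dimension $(d+1)^n+1$, with bound $8(d+2)^2\Delta_G$.*

**Proof:** The matrix

$$B_i(x)=\begin{pmatrix}0&(x-a_i)^T\\x-a_i&0\end{pmatrix}$$

has eigenvalues $r_i(x)$, $-r_i(x)$, and $0$. For $x\ne a_i$ the largest is simple, with unit eigenvector $v_i(x)=(1,e_i(x))/\sqrt2$. Define

$$A(x)=f_G(x)I-\sum_{i\in G}w_i\,I\otimes\cdots\otimes B_i(x)\otimes\cdots\otimes I,\qquad v(x)=\bigotimes_{i\in G}v_i(x).$$

Then $A(x)v(x)=0$, and all other eigenvalues of $A(x)$ are at least $\min_{i\in G} w_ir_i(x)$. Since $v_i(y)^TB_i(x)v_i(y)=e_i(y)^T(x-a_i)$, we have

$$D_G(x,y)=v(y)^TA(x)v(y).\tag{3.2}$$

Let $\|x-x_0\|\le\sigma$. By (3.1), $\sum_{i\in G}(\sigma/r_i(x_0))^2\le1/100$, so $0.9\le r_i(x)/r_i(x_0)\le1.1$. By (1.2), the number $\delta_i=\|e_i(x)-e_i(x_0)\|$ is at most $2\sigma/r_i(x_0)$. Now (1.1) gives

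$$D_G(x,x_0)\le3E,\qquad D_G(x_0,x)\le3E,$$

and also

$$c(x):=v(x)^Tv(x_0)=\prod_{i\in G}(1-\delta_i^2/4)\ge0.99.$$

Let $V$ be the orthogonal complement of $v(x_0)$. A unit vector $\xi\in V$ satisfies $(\xi^Tv(x))^2\le1-c(x)^2$, and hence

$$\xi^TA(x)\xi\ge0.9\,\omega\,c(x)^2>0.8\,\omega.$$

The matrix $\bar A(x)=A(x)-D_G(x,x_0)I$ is an affine function of $x$. Since $3E\le0.03\,\omega$, its quadratic form is positive definite on $V$ whenever $\|x-x_0\|\le\sigma$.

Take a regular simplex with center $x_0$ and vertices $p_1,\dots,p_{d+1}$ at distance $\sigma$ from $x_0$. Its inradius is $\sigma/d$, so the barycentric coordinates $\varphi_1,\dots,\varphi_{d+1}$ lie in $[0,1]$ on $X$. With $\varphi_0(x)=D_G(x,x_0)$,

$$A(x)=\varphi_0(x)I+\sum_{j=1}^{d+1}\varphi_j(x)\bar A(p_j).$$

Let $u_0(x)=v(x)/c(x)-v(x_0)\in V$. For $j\ge1$ let $u_j=\bar A_j^{1/2}u_0$, where $\bar A_j$ is the compression of $\bar A(p_j)$ to $V$. From $A(x)v(x)=0$ and (3.2),

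$$\begin{aligned}D_G(x,y)&=c(y)^2\,\big(u_0(y)-u_0(x)\big)^TA(x)\big(u_0(y)-u_0(x)\big)\\&=\sum_{j=0}^{d+1}\varphi_j(x)\,c(y)^2\,\|u_j(x)-u_j(y)\|^2.\end{aligned}\tag{3.3}$$

Set $x=x_0$ in (3.3). Since $u_j(x_0)=0$ and $\varphi_j(x_0)=1/(d+1)$ for $j\ge1$, we obtain $\|u_j\|^2\le2(d+1)\Delta_G$ on $X$ for these $j$. Moreover, $\varphi_0\le\Delta_G$ and $\|u_0\|^2=c^{-2}-1\le1$. As $\dim V=(d+1)^n-1$, the second part of Lemma 3.1 completes the proof. □

### 3.2. Gluing local factorizations

Giving every ball its own cones would lose the saving. Instead, distant pieces will *share* a cone. Suppose we have $K$-factorizations $(z_\alpha,s_\alpha)$ on sets $X_\alpha\times Y_\alpha$, where the $X_\alpha$ are pairwise disjoint and so are the $Y_\alpha$. Put $z=z_\alpha$ on $X_\alpha$ and $s=s_\alpha$ on $Y_\alpha$, and extend both by zero. Then $z^Ts$ agrees with the given function on each $X_\alpha\times Y_\alpha$, but it has *cross terms* on $X_\alpha\times Y_\beta$ for $\alpha\ne\beta$.

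A related coloring of well-separated pieces is used for polytopes in [8]. In the next lemma, the cross terms created at one scale are absorbed by quadratic cones at coarser scales. The partition of $P\times P$ is the one familiar from the fast multipole method [4].

**Lemma 3.3.** *Let $f$ be any convex function on $P$, with subgradients $g$ and gap $D$. Let $0<h\le1/2$, $\lambda\ge1$, $b>0$, and $R=\lceil34\lambda^2d\rceil$. Suppose that for $x,y\in P$,*

$$D(x,y)\ge\lambda^{-1}\|x-y\|^2,\qquad\|g(x)-g(y)\|\le\lambda(\|x-y\|+h).\tag{3.4}$$

*Let $K_0$ have $k_0$ factors and dimension $S_0$. Suppose that for every $x_0\in P$ the gap has a $K_0$-factorization with bound $bh^2$ on $X\times X$, where*

$$X=\{x\in P\mid\|x-x_0\|\le\sqrt d(R+1)h\}.$$

*Then $D$ has a factorization on $P\times P$ with at most $C(k_0+\log h^{-1})$ cones and total dimension at most $h^{-C}S_0$, where $C$ depends only on $d,\lambda,b$.*

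**Proof:** Put $b'=(4R+3)^d\max\{b,10\lambda dR^2\}$. Choose a positive integer $T$ with $4^T\ge b'$, and let $M=(2^{T+1}+2)(R+1)$.

*Blocks and colors.* For $l\ge0$, let $h_l=2^lh$ and $[x]_l=\lfloor x/h_l\rfloor\in\mathbf Z^d$. Define

$$P^l_\alpha=\{x\in P\mid[x]_l=\alpha\},\qquad\mathcal N_l=\{(x,y)\in P\times P\mid\|[x]_l-[y]_l\|_\infty\le R\}.$$

The sets $\mathcal N_l$ increase with $l$ and equal $P\times P$ for $l\ge\bar l=\lceil\log_2h^{-1}\rceil$. Pairs in $\mathcal N_l$ satisfy $\|x-y\|_\infty<(R+1)h_l$.

The *blocks* of level $0$ are the nonempty products $P^0_\alpha\times P^0_\beta\subset\mathcal N_0$. The blocks of level $l\ge1$ are the nonempty products $P^{l-1}_\alpha\times P^{l-1}_\beta\subset\mathcal N_l\setminus\mathcal N_{l-1}$. The latter satisfy

$$R+1\le\|\alpha-\beta\|_\infty\le2R+1.$$

The blocks partition $P\times P$. The *color* of a block is $(\alpha\bmod M,\ \alpha-\beta)$, so each level has at most $J=M^d(4R+3)^d$ colors. Distinct blocks of the same level and color differ in both $\alpha$ and $\beta$.

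*The construction.* We define $F_0,\dots,F_{\bar l}$ in turn. On every block of level $l$ we factorize $D-\sum_{j<l}F_j$, as described below. Blocks of one color share their cones, and $F_l$ is the sum of the resulting functions over the colors.

A cross term of $F_l$ involves two cells whose indices differ by at least $M-2R-1$ in some coordinate. Their side is at least $h_l/2$, so the points involved satisfy

$$\|x-y\|_\infty>(M-2R-2)h_l/2=(R+1)h_{l+T}.$$

Thus $F_l$ has no cross terms in $\mathcal N_{l+T}$. On a block of level $l$, it follows that $F_l$ takes the prescribed values, and that $F_j=0$ for all $j\ge l-T$ with $j\ne l$. Therefore $\sum_jF_j=D$ everywhere, and the function to be factorized on such a block is

$$D-\sum_{j<l-T}F_j.\tag{3.5}$$

We show by induction that the construction is possible and gives $F_l$ the bound $b'h_l^2$. A point lies in the first factor of at most $(4R+3)^d$ blocks of a level, and likewise for the second factor. It therefore suffices to obtain the bound $\max\{b,10\lambda dR^2\}h_l^2$ on each block. For $l=0$ this is the hypothesis, with $x_0\in P^0_\beta$.

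*Blocks of positive level.* Let $l\ge1$ and $\eta=h_{l-1}$. Fix $(x_0,y_0)$ in the block, and put $c=D(x_0,y_0)$. Two points in the union of the two cells are at distance at most $4\sqrt dR\eta$. By (3.4), their subgradients differ by at most $5\lambda\sqrt dR\eta$. Within one cell the corresponding bounds are $\sqrt d\eta$ and $2\lambda\sqrt d\eta$. Using $\|x_0-y_0\|\ge R\eta$ and $D(x,y)\le(g(x)-g(y))^T(x-y)$, we obtain

$$R^2\eta^2/\lambda\le c\le20\lambda dR^2\eta^2.\tag{3.6}$$

For $(x,y)$ in the block,

$$\begin{aligned}D(x,y)-c={}&\big[f(x)-f(x_0)-g(y_0)^T(x-x_0)\big]\\&+\big[D(y_0,y)+(g(y_0)-g(y))^T(x_0-y_0)\big]\\&-(x-x_0)^T(g(y)-g(y_0)).\end{aligned}$$

The first bracket depends only on $x$. It lies between $(g(x_0)-g(y_0))^T(x-x_0)$ and $(g(x)-g(y_0))^T(x-x_0)$, so its absolute value is at most $5\lambda dR\eta^2$. The second bracket depends only on $y$ and has absolute value at most $10\lambda dR\eta^2$. The last term has an $\mathbf R^d$-factorization with bound $2\lambda d\eta^2$. Hence $D-c$ has an $\mathbf R^{d+2}$-factorization with bound

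$$17\lambda dR\eta^2\le R^2\eta^2/(2\lambda)\le c/2.$$

By induction, the sum in (3.5) has a factorization with bound

$$\sum_{j<l-T}b'h_j^2\le\tfrac43\,b'4^{-T}\eta^2\le\tfrac43\eta^2\le c/2.$$

Changing the sign of one factor gives a factorization of its negative over a Euclidean space. By the first part of Lemma 3.1, the function (3.5) now factorizes through a single quadratic cone. By (3.6), the bound is $2c\le10\lambda dR^2h_l^2$. This completes the induction.

*Counting.* We have used at most $Jk_0+J\bar l$ cones. Let $\Sigma_l$ be the total dimension of the levels up to $l$. Then $\Sigma_0\le JS_0$, and a cone of level $l\ge1$ has dimension at most $\Sigma_{l-1}+d+3$. Therefore

$$\Sigma_{\bar l}\le(J+1)^{\bar l}(JS_0+d+3)\le h^{-C}S_0.\qquad\square$$

## 4. Application problems

We now apply these lemmas to the two facility location models of [7]. The first subsection counts all cones, as the iteration bound does. The second allows any non-collinear data and counts only quadratic cones. The third treats several new facilities.

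### 4.1. Facility location problem (I), regular data

**Definition 4.1.** Let $\kappa\ge1$. An instance is *$\kappa$-regular* if

1. $m^{-\kappa}\le w_i\le1$ for all $i$,
2. $\sum_i(r_i(x)+1/m)^{-1}\le\kappa m$ for all $x\in P$,
3. $\sum_iw_i\operatorname{dist}(a_i,\ell)^2\ge m/\kappa$ for every line $\ell$.

The second condition excludes strong clustering. The third excludes concentration of the weight near a line.

**Theorem 4.2.** *There is $C=C(d,\kappa)$ such that for every $\kappa$-regular instance and every $S\ge m^C$, the function $f$ has a formulation of size at most $S$ with*

$$k\le C\Big(\frac m{\log S}+\log m\Big)$$

*cones, linear inequalities included. Consequently, for $m^C\le S\le2^{m/\log m}$, the least number of cones in a formulation of size at most $S$ is $\Theta(m/\log S)$.*

**Proof:** All constants depend only on $d$ and $\kappa$. We apply Lemma 3.3 to $f/m$ with $h=1/m$ and $\lambda=2\kappa d^{3/2}$. The first inequality in (3.4) follows from (1.3) and condition 3. By (1.2),

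$$\|e_i(x)-e_i(y)\|\le2\,\frac{\|x-y\|+h}{r_i(x)+h},$$

so conditions 1 and 2 give the second inequality.

To obtain the local factorizations, fix $x_0\in P$ and an integer $n\ge1$. Let $X$ be as in Lemma 3.3, and put

$$\sigma=d^{3/2}(R+1)h,\qquad\theta=400\kappa d^3(R+1)^2.$$

Call a facility *near* if $r_i(x_0)<\theta h$, and *far* otherwise. By condition 2, at most $\kappa(\theta+1)$ facilities are near. Each receives its own cone by (1.4), with bound $O(h)$.

For the far facilities, condition 2 gives

$$\sum_{\text{far}}\frac1{r_i(x_0)}\le\frac{2\kappa}h,\qquad\sum_{\text{far}}\frac{\sigma^2}{r_i(x_0)^2}\le\frac{2\kappa\sigma^2}{\theta h^2}=\frac1{200}.\tag{4.1}$$

Their values $w_ir_i(x_0)$ lie in $[m^{-\kappa-1},\sqrt d]$. Divide them into $O(\log m)$ classes in which this value varies by a factor of at most two. Then divide the classes into groups of at most $n$ facilities, using $m/n+O(\log m)$ groups in total.

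By the second inequality in (4.1), each group satisfies $E\le2\omega/200$, which is (3.1). By the first, the sum of the numbers $E$ over all groups is at most $2\kappa\sigma^2/h=O(h)$. Lemma 3.2 therefore gives a factorization of $D$ on $X\times X$ with bound $O(h)$, and one of $D/m$ with bound $O(h^2)$. After padding, its cone $K_0$ does not depend on $x_0$. It has $k_0=O(m/n+\log m)$ factors, each of dimension $(d+1)^n+1$.

Lemmas 3.3 and 1.3 now give a formulation with $O(m/n+\log m)$ cones and size at most $m^{C_1}(d+1)^n$. Take $n=\lfloor\frac12\log_{d+1}S\rfloor$. If $C$ is large enough, then $n\ge1$ and the size is at most $S$. The last assertion follows from Theorem 2.1. □

**Example 1.** The test problems in [7, Example 2] have uniformly random coordinates and weights. Suppose that all of these are independent and uniform on $[0,1]$. Then, for some $\kappa=\kappa(d)$, the instance is $\kappa$-regular with probability tending to one as $m\to\infty$.

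Condition 1 holds with probability at least $1-1/m$ if $\kappa\ge2$. For condition 3, every line lies in a hyperplane. The sum is therefore at least the smallest eigenvalue of $\sum w_i(a_i-\bar a)(a_i-\bar a)^T$, where $\bar a$ is the weighted mean. Divided by $m$, this matrix tends to $I/24$ by the law of large numbers.

For condition 2, let $\rho_0$ be the power of two in $(m^{-2/3}/2,\,m^{-2/3}]$. For each power of two $\rho\in[\rho_0,1]$, put

$$t_\rho=\lceil6(d+1)m\rho^{3/2}\rceil\ge2(d+1).$$

A given dyadic cube of side $\rho$ contains at least $t_\rho$ facilities with probability at most

$$(\mathrm e\, m\rho^d/t_\rho)^{t_\rho}\le(\rho^{1/2}/2)^{t_\rho}\le\rho^{d+1}2^{-t_\rho}.$$

The sum over all cubes and all $\rho$ is at most $\sum_\rho\rho\,2^{-t_\rho}$, which tends to zero by dominated convergence. With probability tending to one, every ball of such a radius $\rho$ thus contains $O(m\rho^{3/2})$ facilities.

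In that event, the $O(1)$ facilities within distance $\rho_0$ of $x$ contribute $O(m)$ to the sum in condition 2. Those at distance in $(\rho/2,\rho]$ contribute $O(m\rho^{1/2})$, and those at distance greater than one contribute at most $m$. The total is $O(m)$.

### 4.2. Facility location problem (I), non-collinear data

Without regularity we obtain the optimal order for the quadratic cones, but no bound on the number of linear inequalities.

**Theorem 4.3.** *There is $C=C(d)$ with the following property. If the facilities are not collinear and $N\ge d+2$, then $f$ has a formulation with at most $C\lceil m/\log N\rceil$ quadratic cones of dimension at most $N$ and finitely many linear inequalities. The order $\lceil m/\log N\rceil$ is optimal for every such instance. In particular, $C$ quadratic cones suffice if their dimension is unrestricted.*

**Proof:** Optimality is Theorem 2.1. Let $n$ be the largest integer with $(d+1)^n+1\le N$. Divide the facilities into $\lceil m/n\rceil$ groups of at most $n$ members. Let $K_0$ be the product of $(d+2)\lceil m/n\rceil+1$ quadratic cones of dimension $(d+1)^n+1$. Since the facilities are not collinear, $\mu>0$ in (1.3), and the Hessian $H$ of $f$ is positive definite away from the facilities.

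We construct finitely many pairs of sets $Y_\alpha\subset X_\alpha\subset P$ and color them, with a number of colors depending only on $d$, such that:

(a) The $Y_\alpha$ partition $P$, and $Y_\alpha$ has positive distance from $P\setminus X_\alpha$.

(b) For each color there is $\nu>0$ such that $D$ has a $K_0$-factorization with bound $\nu$ on each $X_\alpha\times X_\alpha$ of that color, and $D\ge2\nu$ on $X_\alpha\times X_\beta$ for distinct $\alpha,\beta$ of that color.

For the first color, let $Y_i$ and $X_i$ be the intersections of $P$ with the open balls of radii $\epsilon$ and $2\epsilon$ about $a_i$. Use (1.4) for facility $i$. Use Lemma 3.2, with $x_0=a_i$, for the groups with $i$ removed. For small $\epsilon$ the lemma applies and the total bound is $O(\epsilon)$, so (b) follows from (1.3). Fix such an $\epsilon$, and let $P'=P\setminus\bigcup Y_i$.

Choose a smooth Riemannian metric on $\mathbf R^d$ that equals $H/2$ near the compact set $P'$, and let $\delta$ be its distance. By Taylor's theorem,

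$$D(x,y)/\delta(x,y)^2\to1\quad\text{as }\|x-y\|\to0,\tag{4.2}$$

uniformly on a neighborhood of $P'$. Take a maximal subset $\{c_\alpha\}$ of $P'$ with mutual $\delta$-distances at least $\rho$. Partition $P'$ into sets $Y_\alpha$ within $\delta$-distance $\rho$ of $c_\alpha$, and put $X_\alpha=\{x\in P\mid\delta(x,c_\alpha)\le2\rho\}$.

For small $\rho$, Lemma 3.2 applies to every group at every $c_\alpha$. If $H_G$ denotes the Hessian of $f_G$, then, uniformly in $\alpha$,

$$\Delta_G\le4\rho^2\operatorname{tr}\big(H(c_\alpha)^{-1}H_G(c_\alpha)\big)+o(\rho^2).$$

The traces sum to $d$, so we may take $\nu=40d(d+2)^2\rho^2$. Define $R_0$ by $R_0^2=160d(d+2)^2$. For small $\rho$, two points of $\bigcup X_\alpha$ at $\delta$-distance at least $R_0\rho$ satisfy $D\ge R_0^2\rho^2/2=2\nu$. This follows from (4.2) for nearby points and from (1.3) for the others.

It therefore suffices to give different colors to centers within $\delta$-distance $(R_0+4)\rho$ of each other. The open balls of radius $\rho/2$ about the centers are disjoint. By comparing volumes, for small $\rho$ each center has fewer than $2(2R_0+9)^d$ such neighbors. A greedy coloring establishes (a) and (b).

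Let the sets $X_\alpha\times Y_\alpha$ of each color share one copy of $K_0$, and let $F$ be the sum over the colors. Then $D-F=0$ on $X_\beta\times Y_\beta$. On $(P\setminus X_\beta)\times Y_\beta$, either $F=0$, or $F\le\nu$ and $D\ge2\nu$. By (a) and (1.3), $D-F$ is bounded below there by a positive constant.

On this set, write $D-F=p(x)^Tq(y)$ with bounded maps $p,q$ into a Euclidean space. Cover the image of $p$ by finitely many small cubes that meet it. If the cubes are small enough, all their vertices $p_j$ satisfy $p_j^Tq(y)\ge0$ for all $y\in Y_\beta$. Expressing $p(x)$ as a convex combination of these vertices factorizes $D-F$ through finitely many copies of $\mathbf R_+$. Extend by zero, sum over $\beta$, and apply Lemma 1.3. □

The division into weighted squared differences near the diagonal and a polyhedral part away from it also occurs in [13].

### 4.3. Facility location problem (II)

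With $p$ new facilities $x_1,\dots,x_p\in P$, the objective in [7] is

$$\sum_{j=1}^p\sum_{i=1}^mw_{ij}\|x_j-a_i\|+\sum_{j'<j}v_{jj'}\|x_j-x_{j'}\|.$$

Assume that all weights are positive, and define formulations on $P^p$ as in Definition 1.1. The squared distances are again squarefree and pairwise coprime. The proof of Theorem 2.1 therefore applies with $pm+\binom p2$ in place of $m$.

Suppose also that for each $j$ the points $a_i$ and the weights $w_{ij}$ form a $\kappa$-regular instance. Apply Theorem 4.2 to each $j$ with $S=m^C$, and give each remaining distance its own cone. This yields a formulation of polynomial size with $O(pm/\log m)+\binom p2$ cones. Hence, for $p\le m/\log m$, the optimal number of cones at polynomial size is $\Theta(pm/\log m)$.

## 5. Conclusion

For regular location problems in fixed dimension, including the random test problems of [7] with high probability, an exact formulation of polynomial size can reduce the factor $k$ in the bound $O(k\log\varepsilon^{-1})$ from $m$ to order $m/\log m$. No further reduction is possible at polynomial size. More generally, the order $m/\log S$ is optimal for all sizes $S$ from a fixed power of $m$ up to $2^{m/\log m}$.

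These results concern the number of cones. The new formulations are much larger than the usual one, and we do not claim that they are solved faster. Two questions remain open: whether the term $\log m$ in Theorem 4.2 is necessary, and whether regularity can be dropped when linear inequalities are counted.
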